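# Estimating the Number of Variables of Structured Reactive Programs Is NEXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured reactive programs can be synthesized from ω-regular specifications once a set of Boolean variables has been fixed. Brütsch asked how to estimate the number of variables that a given specification requires. We answer this question for every fixed bound on the delay between input and output.

Up to one variable, the required number is the rounded-up logarithm of the least *exit width* of a finite-state implementation, a measure that we introduce. Suppose that the complement of a realizable specification is given by a nondeterministic Büchi automaton with $m$ states. Then $O(\log m)$ variables beyond the optimum suffice for a program with only $2^{O(m\log m)}$ distinct subprograms. For specifications given by such automata, distinguishing "at most $n$ variables" from "more than $f(n)$ variables" is NEXPTIME-complete whenever $f(n)\ge(1+\varepsilon)n$ and $f$ is polynomially bounded. For LTL specifications it is 2NEXPTIME-complete.

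## 1 Introduction

Reactive synthesis usually produces a transition system. Madhusudan [14] proposed to produce a structured program instead, built from assignments, conditionals and loops over a given set of Boolean variables. He showed that the correct programs form a regular tree language. Brütsch [4] constructed a deterministic tree automaton for this language and allowed a bounded delay between input and output. Gerstacker, Klein and Finkbeiner [9] search for programs of bounded size with a constraint solver.

All these methods need the number of variables in advance, and the tree automata are necessarily doubly exponential in it [4]. Brütsch therefore singled out the estimation of this number as a major open problem. In the journal version of his paper [5], he uses tree-width to prove a worst-case lower bound for LTL that nearly matches the exponential upper bound. Worst-case bounds, however, say little about a particular specification. Neither does the size of its smallest transition system, because a program can keep an unlimited amount of information in its program counter. A similar question arises when flowcharts are converted into while programs, where auxiliary variables are sufficient [3] and sometimes necessary [1].

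In this paper, we determine what the number of variables measures and how hard it is to estimate. Throughout, the delay bound is an arbitrary fixed positive integer.

We first show that the number of variables is determined, up to one, by a width measure of directed graphs. The connection between structured programs and width goes back to Thorup [20] and is the basis of the bound in [5]. Our measure counts only the states at which a set can be *left*, much as the guards of DAG-width [2] concern only outgoing edges. This makes a converse possible.

We then show that a nearly optimal number of variables is always attained by a program with only exponentially many distinct subprograms. Here size is measured against a Büchi automaton for the complement of the specification; the bound provided by the tree automata is doubly exponential in the number of variables. The proof combines a separator recursion, as known for cycle rank [7, 10], with ranks of the kind used in Büchi complementation [13] and bounded synthesis [19]. As a consequence, the number of variables can be estimated within a factor $1+\varepsilon$ in nondeterministic exponential time.

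Finally, we prove that even an estimate within an arbitrary polynomial is NEXPTIME-hard. The reduction makes the controller open a probabilistically checkable proof in a hash tree, as in the constructions of Merkle [16] and Kilian [12]. Lossless expanders [11] take the place of cryptographic hash functions. Dispersers and hash families have been used before to create gaps in minimization problems, by Umans [21] and Marx [15]. For LTL, both of our complexity bounds move up by one exponential.

## 2 Programs, Machines and the Estimation Problem

We use the language of [4]. A program over a finite nonempty set of Boolean variables is given by

$$p ::= b:=e \mid \texttt{input } b \mid \texttt{output } b \mid p;p \mid \texttt{if } e \texttt{ then } p \texttt{ else } p \mid \texttt{while } e \texttt{ do } p,$$

where $b$ is a variable and $e$ a Boolean expression. Initially, all variables are $0$. Input and output statements perform *actions* from $\Sigma=\{?0,?1,!0,!1\}$. All other steps are *silent*. A program is *productive* if it performs infinitely many actions whatever inputs it receives. The resulting words in $\Sigma^\omega$ are its *traces*.

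A *machine* has a finite set $S$ of states, all reachable from an initial state $s_0$. Each state has either the two actions $?0,?1$ or a single output action. The successor of $s$ under its action $a$ is written $s\cdot a$. The traces of a machine are the labels of its infinite paths from $s_0$.

Fix a delay bound $k\ge1$, and let $R\subseteq(\{0,1\}\times\{0,1\})^\omega$ be a specification. A trace is *correct* if its input and output sequences form a word of $R$ and, in each of its prefixes, the numbers of inputs and outputs differ by at most $k$. A machine or productive program is correct if all its traces are. Let $\mathrm{var}(R)$ be the least number of variables of a correct program, or $\infty$ if there is none. We call $R$ *realizable* if $\mathrm{var}(R)<\infty$.

A specification is given by an LTL formula or by a nondeterministic Büchi automaton (NBA) for its complement. From an NBA with $m_0$ states we obtain an NBA

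$$\mathcal A=(Q,\Sigma,Q_0,\Delta,F),\qquad m=|Q|=O(2^km_0),$$

that accepts exactly the incorrect traces. It either detects an excessive delay or simulates the given automaton while buffering up to $k$ unmatched bits. For an LTL formula $\varphi$ we get $m=2^{O(|\varphi|)}$ [22]. The symbols $\mathcal A$ and $m$ keep this meaning below. Logarithms are binary unless a base is shown.

For a function $f$ with $f(n)\ge n$, the *estimation problem* $\mathrm{Est}_f$ is the following promise problem. Given $R$ and a number $n\ge1$ in binary, accept if $\mathrm{var}(R)\le n$ and reject if $\mathrm{var}(R)>f(n)$.

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon>0$. Let $f$ be polynomially bounded, with $f(n)\ge(1+\varepsilon)n$. Then $\mathrm{Est}_f$ is NEXPTIME-complete for NBA specifications and 2NEXPTIME-complete for LTL specifications.*

Deterministic exponential time suffices for an exponentially coarse estimate, and a better one would have an unlikely consequence.

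**Theorem 2.** *Fix $k\ge1$ and consider NBA specifications. For every $\varepsilon>0$ and $f(n)=n+2^{\varepsilon n}$, the problem $\mathrm{Est}_f$ is in EXPTIME. If it is in EXPTIME for some $f(n)=2^{o(n)}$, then $\mathrm{NTIME}(2^{O(N)})\subseteq\mathrm{DTIME}(2^{2^{\eta N}})$ for every $\eta>0$.*

The upper bounds are proved in Section 4 and the lower bounds in Section 5. Both also hold if input and output must alternate strictly, as in [14]. Indeed, $\mathcal A$ can check alternation, and the programs constructed in Section 5 alternate strictly.

## 3 Characterizing the Number of Variables Using Exit Width

For a set $U$ of states of a machine, let $\partial U$ be the set of its *exits*, that is, the states in $U$ that have a successor outside $U$. For $w\ge1$, the *$w$-constructible* sets are defined inductively:

- Every set with at most one element is $w$-constructible.
- If $U_1,U_2$ are $w$-constructible and $|\partial(U_1\cup U_2)|\le w$, then $U_1\cup U_2$ is $w$-constructible.

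The two sets may overlap. The *exit width*, or simply *width*, of the machine is the least $w$ for which $S$ is $w$-constructible.

Every set with at most $w$ elements is $w$-constructible, and every $w$-constructible set has at most $w$ exits. A $w$-constructible set with at least two elements is the union of two $w$-constructible proper subsets, as a shortest derivation shows.

**Theorem 3.**

(a) *A productive program with $n$ variables has the same traces as some machine of width at most $2^n$.*

(b) *A machine of width $w$ has the same traces as some productive program with $\lceil\log w\rceil+1$ variables.*

*Hence, if $R$ is realizable and $w$ is the least width of a correct machine, then*
$$\lceil\log w\rceil\le\mathrm{var}(R)\le\lceil\log w\rceil+1.$$

*Proof.* (a) Give each occurrence $q$ of a subprogram an entry point and an exit point.

- In $q=q_1;q_2$, the entry of $q_1$ is that of $q$, the exit of $q_1$ is the entry of $q_2$, and the exit of $q_2$ is that of $q$.
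- The branches of a conditional have new entries and share its exit.
- The body of a loop has a new entry, and its exit is the entry of the loop.

A *configuration* consists of a point and a valuation. We consider only reachable configurations. By productivity, each configuration $c$ leads silently to a unique configuration $[c]$ that is about to perform an action. The configurations $[c]$ form a machine with the same traces as the program.

Let $E(q)$ be the set of all $[c]$ with $c$ at the exit point of $q$. Then $|E(q)|\le2^n$. Let $U(q)$ consist of $E(q)$ and the machine states located at input and output statements inside $q$. Control can leave $q$ only through its exit point. So $[c]\in U(q)$ for every configuration $c$ inside $q$, and $\partial U(q)\subseteq E(q)$.

We show by induction that $U(q)$ is $2^n$-constructible. For atomic $q$, start with $E(q)$ and add the remaining states one at a time. All their successors lie in $E(q)$. For a sequence or a conditional, $U(q)=U(q_1)\cup U(q_2)$. For a loop with body $q_1$, we have $U(q)=U(q_1)\cup E(q)$. For the whole program, $U(q)$ is the set of all states.

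(b) Say that a program *simulates* the machine from $s$ if its actions follow the machine from $s$ and it never runs silently forever. A program can branch on its entire valuation using nested conditionals. Inside a branch it may overwrite all variables. In particular, it can perform the action of a known state and branch on the input received.

Let $U$ be $w$-constructible, let $s\in U$, and let $\kappa$ map $\partial U$ to valuations. We construct a program $P(U,s,\kappa)$ that simulates the machine from $s$, whatever the initial valuation. If it terminates, it does so in a simulated state $x\in\partial U$ with valuation $\kappa(x)$.

Let $U=\{s\}$. If $s$ is an exit, the program sets the valuation to $\kappa(s)$. Otherwise it performs the action of $s$ in an infinite loop.

Let $U=U_1\cup U_2$ with constructible proper subsets $U_i$, and put $Z=\partial U_1\cup\partial U_2$. Then $\partial U\subseteq Z$ and $|Z|\le2w$. Choose an injection $\kappa'$ from $Z$ into the valuations. For $v\in U$, let $P'(v)=P(U_i,v,\kappa'|_{\partial U_i})$ for some $i$ with $v\in U_i$. The program $P(U,s,\kappa)$ does the following.

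1. Run $P'(s)$.
2. While the valuation is $\kappa'(z)$ for some $z\in Z\setminus\partial U$, branch on $z$, perform its action $a$, and run $P'(z\cdot a)$.
3. Replace the valuation $\kappa'(x)$, where $x\in\partial U$, by $\kappa(x)$.

In step 2 we have $z\cdot a\in U$ because $z$ is not an exit of $U$. Every iteration performs an action, so the program has the required property. Since $\partial S=\emptyset$, the program $P(S,s_0,\emptyset)$ never terminates. ∎

The map $h$ that identifies states with equal sets of traces satisfies $\partial h(U)\subseteq h(\partial U)$, so minimization does not increase width. Thus the number of variables needed for one prescribed set of traces is determined, up to one, by the graph of its minimal machine.

## 4 Solving the Estimation Problem Using Small Machines

Theorem 3 bounds neither the size of an optimal machine nor the length of a derivation of its width. We now obtain a short certificate at the cost of a few variables.

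A coloring $\chi:S\to\{1,\dots,r\}$ is *nested* if, on every closed walk, the greatest color is carried by only one state. That state may be visited several times. Such colorings are a standard way to describe cycle rank. The condition can be checked in polynomial time: no two states of color $c$ may be mutually reachable through states of color at most $c$.

**Theorem 4.** *If there is a correct machine of width $w$, then there is a correct machine with at most $(2m)^{6m}$ states that has a nested coloring with at most $5wm\log(2m)$ colors.*

*Consequently, every realizable $R$ has a correct program with $2^{O(m\log(2m))}$ distinct subprograms and at most $\mathrm{var}(R)+e(m)$ variables, where $e(m)=\lceil\log(5m\log(2m))\rceil$.*

The second statement follows from the first by Theorem 3(a) and the next lemma. Its construction parallels the one relating cycle rank to star height [7].

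**Lemma 5.** *A machine with a nested coloring using $r$ colors has the same traces as a productive program with $\max(1,\lceil\log r\rceil)$ variables and $|S|^{O(1)}$ distinct subprograms.*

*Proof.* Let $Z(s)$ be the set of states $z$ with $\chi(z)\ge\chi(s)$ such that $s$ and $z$ are mutually reachable through colors at most $\chi(z)$. Then $s\in Z(s)$, the members of $Z(s)$ have distinct colors, and $z\in Z(s)$ implies $Z(z)\subseteq Z(s)$.

The variables hold a color, called the *code*. Define $\mathrm{Loop}(s)$ as

> while code $=\chi(s)$ do { perform the action $a$ of $s$; code $:=\chi(s\cdot a)$; $\mathrm{Loop}(z_1)$; …; $\mathrm{Loop}(z_j)$ },

where, in the branch for $a$, the states $z_1,\dots,z_j$ list $Z(s\cdot a)\setminus Z(s)$ by increasing color.

This definition is not circular. Otherwise there would be a cyclic sequence of states with $s_{i+1}\in Z(s_i\cdot a_i)\setminus Z(s_i)$. Choose $s_{i+1}$ of greatest color. All the states of the sequence lie on a closed walk with colors at most $\chi(s_{i+1})$. Hence $s_{i+1}\in Z(s_i)$, a contradiction.

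We claim that $\mathrm{Loop}(s)$, started with code $\chi(s)$, simulates the machine from $s$ and can terminate only in a state $z\in Z(s)\setminus\{s\}$ with code $\chi(z)$. We argue by induction on the definition.

After the assignment in the body, the simulated state belongs to $Z(s\cdot a)$ and the code is its color. Each $\mathrm{Loop}(z_i)$ preserves this invariant. It does nothing unless the state is $z_i$, and in that case it can terminate only in a state of greater color. So after $\mathrm{Loop}(z_i)$ the state is none of $z_1,\dots,z_i$. At the end of the body it therefore lies in $Z(s)$, where its color identifies it. This proves the claim.

The whole program sets the code to $\chi(s_0)$ and runs $\mathrm{Loop}(z)$ for all $z\in Z(s_0)$ by increasing color. By the same invariant, it cannot terminate. ∎

To prove Theorem 4, fix a correct machine $M$ of width $w$. We group its states into exponentially many classes and split these classes recursively along small sets of exits. Jumping between states of one class can create cycles that violate a liveness requirement. We prevent this by inserting a phase, called a *sweep*, after each visit to an exit.

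**Ranks.** For $s\in S$ and $q\in Q$, consider the finite runs of $\mathcal A$ from $q$ on labels of paths from $s$. Let $\rho(s,q)\in\mathbb N\cup\{\infty\}$ be the supremum of the number of occurrences of accepting states in these runs. If $a$ is an action of $s$ and $(q,a,q')\in\Delta$, then

$$\rho(s,q)\ \ge\ \rho(s\cdot a,q')+[q\in F],\tag{1}$$

where $[q\in F]$ is $1$ if $q\in F$ and $0$ otherwise. For $q\in Q_0$, the rank $\rho(s_0,q)$ is finite. Otherwise some run would repeat a pair in $S\times F$, and $M$ would have an incorrect trace. Let $\theta_{\max}\in\mathbb N$ bound all finite ranks.

For a finite set $\Theta\subseteq\mathbb N$, define the *level* of $x\in\mathbb N$ as

$$\mathrm{lev}_\Theta(x)=|\{\theta\in\Theta:\theta<x\}|+|\{\theta\in\Theta:\theta\le x\}|,$$

and put $\mathrm{lev}_\Theta(\infty)=\infty$. The level is monotone and records how $x$ compares with each member of $\Theta$. It is odd exactly when $x\in\Theta$.

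Write $s\approx_\Theta s'$ if $\rho(s,\cdot)$ and $\rho(s',\cdot)$ induce the same preorder on $Q$ and give each $q$ the same level. Enlarging $\Theta$ refines this equivalence. The relation $\approx_\emptyset$ has at most $(m+1)^m$ classes. Indeed, a class is determined by recording, for each $q$, either that its rank is infinite or how many states have smaller rank.

**Tasks and patches.** A *task* is a pair $(\Theta,W)$ with $\emptyset\ne W\subseteq S$ such that, for every $s\in W$, every $\theta\in\Theta$ is a value of $\rho(s,\cdot)$. In particular, $|\Theta|\le m$. If $W$ meets $\nu$ classes of $\approx_\Theta$, the *weight* of the task is the positive integer

$$\Phi=\nu\,(2m)^{m-|\Theta|}.$$

Let $\mathrm{out}(W)$ be the set of successors of states in $W$ that lie outside $W$.

A *patch* for the task is a finite set of new *nodes*, each with an *origin* $h(u)\in W$. For each action $a$ of $h(u)$, the node $u$ has one $a$-edge. Its target $u\cdot a$ is a node or a state of $\mathrm{out}(W)$. In the latter case the edge is *open*. With the convention $h(s)=s$ for states of $M$, we require:

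- **(P1)** $h(u\cdot a)\approx_\Theta h(u)\cdot a$ for every edge.
- **(P2)** Every state of $W$ is $\approx_\Theta$-equivalent to the origin of some node.
- **(P3)** If $u_0u_1\dots$ is an infinite path of nodes and $\rho(h(u_0),q)<\infty$, then $\mathcal A$ has no accepting run from $q$ on the label of this path.

**Lemma 6.** *Every task of weight $\Phi$ has a patch with at most $\Phi^3$ nodes and a nested coloring of these nodes with at most $w(1+\log_{3/2}\Phi)$ colors.*

*Proof.* We use induction on $\Phi$. "Equivalent" and "class" refer to $\approx_\Theta$. Subtasks with an empty set of states are omitted.

*Step 1: Splitting.* Suppose that $\nu\ge2$. For $U\subseteq S$, let $\mu(U)$ be the number of classes that meet $U\cap W$. Take an inclusion-minimal $w$-constructible set with $\mu>2\nu/3$. It has at least two elements, so it is a union of two constructible proper subsets. Since $\mu$ is subadditive, one of them, $U$, satisfies $\nu/3<\mu(U)\le2\nu/3$. Put

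$$X=\partial U\cap W,\qquad W_1=(U\cap W)\setminus X.$$

Let $W_2$ consist of the states of $W$ that are equivalent to no state of $U\cap W$. If $\nu=1$, let $X$ instead contain one state of $W$, and put $W_1=W_2=\emptyset$.

The tasks $(\Theta,W_1)$ and $(\Theta,W_2)$ each have weight at most $2\Phi/3$, and their weights sum to at most $\Phi$. Let $N_1,N_2$ be patches for them. For each class meeting $X$, create a node, called a *hub*, whose origin is a member of $X$ in that class. There are at most $\min(w,\nu)$ hubs.

For $s\in W$, let $\mathrm{entry}(s)$ be a node whose origin is equivalent to $s$. Choose a hub if possible, otherwise a node of $N_1$ if possible, and otherwise a node of $N_2$. Such a node exists by (P2).

Redirect every open edge of $N_1$ or $N_2$ with target $s\in W$ to $\mathrm{entry}(s)$. All successors of $W_1$ lie in $U$, so a redirected edge of $N_1$ had its target in $X$ and now leads to a hub. A redirected edge of $N_2$ had a target equivalent to a state of $X\cup W_1$, and now leads to a hub or into $N_1$.

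*Step 2: Sweeping.* For $s\in S$ and $\theta\in\mathbb N$, define the *pending set*

$$P(s,\theta)=\{q\in Q:\rho(s,q)\le\theta,\ \rho(s,q)\notin\Theta\}.$$

The *type* of $(s,\theta)$ consists of the class of $s$ and the set $P(s,\theta)$. Call $(s,\theta)$ *minimal* if $s\in W$, the pending set is nonempty, and no pair $(s',\theta')$ with $s'\in W$ and $\theta'<\theta$ has the same type.

For a minimal pair, $\theta$ is the greatest rank of a pending state, since lowering $\theta$ to that rank preserves the type. In particular, $\theta\notin\Theta$. Put

$$W^\theta=\{s:(s,\theta)\text{ is minimal}\}.$$

Then $(\Theta\cup\{\theta\},W^\theta)$ is a task whenever $W^\theta\neq\emptyset$.

We bound the weights of these tasks. Within a class, a nonempty pending set is determined by any of its members of greatest rank. So minimal pairs have at most $m\nu$ types, and each such type belongs to only one $\theta$. If two minimal pairs $(s,\theta)$ and $(s',\theta)$ have the same type, then the same automaton state has rank $\theta$ at both $s$ and $s'$. Hence $s\approx_{\Theta\cup\{\theta\}}s'$. The weights therefore sum to at most

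$$m\nu\,(2m)^{m-|\Theta|-1}=\Phi/2.$$

Let $N^\theta$ be patches for these tasks. For $s\in W\cup\mathrm{out}(W)$, define $\mathrm{sweep}(s,\theta)$ as follows.

- If $s\notin W$, it is $s$.
- If $s\in W$ and $P(s,\theta)=\emptyset$, it is $\mathrm{entry}(s)$.
- Otherwise, choose a minimal pair $(s',\theta')$ of the same type as $(s,\theta)$, and take a node $u$ of $N^{\theta'}$ with $h(u)\approx_{\Theta\cup\{\theta'\}}s'$.

In the last case,

$$h(u)\approx_\Theta s\qquad\text{and}\qquad P(h(u),\theta')=P(s,\theta).\tag{2}$$

The $a$-edge of a hub with origin $x$ leads to $\mathrm{sweep}(x\cdot a,\theta_{\max})$. An open edge of $N^\theta$ with target $s$ is redirected to $\mathrm{sweep}(s,\theta)$. Here $s\notin W^\theta$, so if this edge now enters some $N^{\theta'}$, then $\theta'<\theta$.

Our patch is the disjoint union of the hubs, $N_1$, $N_2$ and all $N^\theta$, with these edges. Its open edges end in $\mathrm{out}(W)$. It satisfies (P2), and it satisfies (P1) because redirection preserves the class of the target's origin.

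*Step 3: Size and colors.* Order the subpatches as follows: first the $N^\theta$ by decreasing $\theta$, then $N_2$, then $N_1$. A redirected edge that ends in a node leads to a hub or to a later subpatch. So a closed walk that avoids the hubs uses only the original edges of one subpatch.

Keep the colorings of the subpatches and give the hubs distinct colors above all of these. The result is nested. All subtasks have weight at most $2\Phi/3$, so the number of colors is at most $w+w\log_{3/2}\Phi$.

If $\Phi=1$, there are no subtasks and there is one hub. If $\Phi\ge2$, the number of nodes is at most

$$\Phi+\tfrac49\Phi^3+\tfrac18\Phi^3\le\Phi^3.$$

*Step 4: Property (P3).* Suppose that $q_0q_1\dots$ is an accepting run along a path of nodes $u_0u_1\dots$, with $\rho(h(u_0),q_0)<\infty$. Put

$$\lambda_i=\mathrm{lev}_\Theta\bigl(\rho(h(u_i),q_i)\bigr).$$

By (1) and (P1), the sequence $\lambda_i$ is non-increasing. It decreases strictly whenever $\lambda_i$ is odd and $q_i\in F$. Thus all ranks along the run are finite, and $\lambda_i$ is eventually a constant even number.

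If the path visits hubs only finitely often, it eventually uses only the original edges of one subpatch. This contradicts (P3) for that subpatch.

Otherwise, choose a hub $u_i$ after the levels have stabilized. Give this hub the *threshold* $\theta_{\max}$, and give the nodes of $N^\theta$ the threshold $\theta$. We show by induction that, for $j\ge i$, the rank $\rho(h(u_j),q_j)$ is at most the threshold of $u_j$, and that $u_j$ lies in some $N^\theta$ if $j>i$.

This is clear for $j=i$. Let $u_j$ have threshold $\theta$, and let $a$ be the next action. If $j=i$, put $s=h(u_j)\cdot a$. If $j>i$, let $s$ be the origin of the target of the $a$-edge in $N^\theta$ before redirection. By (1), and by (P1) for $N^\theta$ if $j>i$, we have $\rho(s,q_{j+1})\le\theta$. This rank is not in $\Theta$, because its level $\lambda_{j+1}$ is even. Hence $q_{j+1}\in P(s,\theta)$.

If the edge is an original edge between nodes of $N^\theta$, the induction step is complete. Otherwise $u_{j+1}=\mathrm{sweep}(s,\theta)$. Since this is a node and the pending set is nonempty, the third case of the definition applies, and (2) completes the step.

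So the path never visits another hub, a contradiction. ∎

*Proof of Theorem 4.* Apply Lemma 6 to the task $(\emptyset,S)$, whose weight is at most $(m+1)^m(2m)^m\le(2m)^{2m}$. The patch has no open edges. Start at a node whose origin is equivalent to $s_0$, and delete unreachable nodes. By (P3), the resulting machine is correct. It has at most $(2m)^{6m}$ states, and the number of colors is at most

$$w\bigl(1+2m\log_{3/2}(2m)\bigr)\le5wm\log(2m).\qquad∎$$

*Proof of the upper bounds in Theorems 1 and 2.* The tree automata of [4] decide whether $\mathrm{var}(R)\le n$ in time $2^{(2^nm)^{O(1)}}$. Their states are *signatures*. A signature records which pairs of a valuation and an automaton state are joined by terminating executions, with or without a visit to $F$, and which pairs start an accepting infinite execution.

This construction can be applied directly to $\mathcal A$. To check productivity, let silent steps emit a letter $\tau$ that $\mathcal A$ skips, and add a component accepting all words that end in $\tau^\omega$. Termination and silent divergence are then visible in the signature. We call this the *exact test*.

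For Theorem 1, we may assume that $\varepsilon$ is rational. If $\varepsilon n<e(m)$, then $2^n=m^{O(1)}$, and we run the exact test. Otherwise we guess a machine with at most $(2m)^{6m}$ states and a coloring with at most $2^{n+e(m)}$ colors. We verify that the coloring is nested and that the product of the machine with $\mathcal A$ has no reachable accepting cycle.

If $\mathrm{var}(R)\le n$, some guess succeeds by Theorems 3 and 4. If a guess succeeds, Lemma 5 gives

$$\mathrm{var}(R)\le n+e(m)\le(1+\varepsilon)n.$$

The running time is $2^{m^{O(1)}}$ times a polynomial in the input length. This is exponential for NBAs and doubly exponential for LTL.

For Theorem 2, give all states of the machine of Theorem 4 different colors. By Lemma 5, every realizable $R$ has $\mathrm{var}(R)\le6m\log(2m)+1$. If $2^{\varepsilon n}$ exceeds this bound, we accept exactly if $R$ is realizable. This can be decided in exponential time by determinizing $\mathcal A$ and solving a parity game [17]. Otherwise $2^n=m^{O(1)}$, and we run the exact test. ∎

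## 5 Lower Bound for the Complexity of the Estimation Problem

All our lower bounds follow from one reduction.

**Theorem 7.** *Fix $k\ge1$. Let $d,t:\mathbb N\to\mathbb N$ satisfy $N\le d(N)\le t(N)$, and let their binary values be computable in time $N^{O(1)}$ and space $O(t(N))$. Let $L\in\mathrm{NTIME}(2^{d(N)})$. There is a constant $c$ such that, for every sufficiently long word $x$ and with $d=d(|x|)$, $t=t(|x|)$, we can construct*

- *an NBA specification in time $t^{O(1)}$, with an absolute constant in the exponent, and*
- *an LTL specification in time $(|x|+\log t)^{O(1)}$,*

*each of which is realizable and satisfies*

$$x\in L\ \Rightarrow\ \mathrm{var}(R)\le c\,(d+\log t),\qquad x\notin L\ \Rightarrow\ \mathrm{var}(R)\ge t/c-c\,d.$$

We first design a finite game in which the controller can restrict play to few outcomes if $x\in L$, but must allow many if $x\notin L$. The specification then makes the controller play this game repeatedly and remember each outcome during the next round.

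**Two ingredients.** We use the PCP theorem in the following form [8, Proposition 2.1.2]. There are $\gamma>0$ and a polynomial-time reduction from SAT to 3-CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. Satisfiable instances yield satisfiable formulas. For the other instances, every assignment falsifies at least a fraction $\gamma$ of the clauses.

Apply the Cook–Levin reduction to a machine for $L$ on $x$, and then this reduction. For each of the $V$ variables $y$ of the result, add the clause $y\vee\neg y$. We obtain a formula $\psi$ in time $2^{O(d)}$, which is satisfiable if $x\in L$. With $\delta=\gamma/3$, we have:

$$\text{If }x\notin L,\text{ every set of literals meeting all clauses of }\psi\text{ has size at least }(1+\delta)V.\tag{3}$$

Indeed, such a set contains a literal of each variable. Suppose that it contains both literals of $j$ variables. An assignment chosen from the set falsifies at most $5j$ of the $5V/3$ original clauses, so $j\ge\gamma V/3$.

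The second ingredient is due to Guruswami, Umans and Vadhan [11, Theorem 1.3 with $\alpha=1$]. For $K\le N'$ and $\epsilon>0$, there is an explicit bipartite graph with $N'$ left vertices, left degree $D=O((\log N'\log K/\epsilon)^2)$, and at most $D^2K^2$ right vertices. In this graph, every set $Y$ of at most $K$ left vertices has at least $(1-\epsilon)D|Y|$ neighbors.

Take $N'=2^{3t^2}$, $K=2^t$ and $\epsilon=1/(2t)$, and let $g_\sigma$ map a left vertex to its $\sigma$-th neighbor. For large $t$, we obtain $D=O(t^8)$ functions

$$g_\sigma:A\to\{0,1\}^{3t},\qquad A=(\{0,1\}^{3t})^t,$$

computable in time $t^{O(1)}$. For a uniformly chosen *seed* $\sigma$, they satisfy

$$\mathbb E_\sigma|g_\sigma(Y)|\ge\Bigl(1-\frac1{2t}\Bigr)|Y|\qquad\text{whenever }|Y|\le2^t.\tag{4}$$

One seed can serve many coordinates at once.

**Lemma 8.** *Let $Y\subseteq A^t$ and $|Y|\le2^t$. For some $\sigma$, applying $g_\sigma$ in every coordinate maps $Y$ to a set of size at least $|Y|/2$.*

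*Proof.* Fix a coordinate. List the values $a_1,\dots,a_r$ occurring there so that their frequencies satisfy $f_1\ge\dots\ge f_r$, and put $f_{r+1}=0$. Call $a_j$ *bad* if $g_\sigma(a_j)=g_\sigma(a_i)$ for some $i<j$.

The number of bad values among the first $j$ is $\beta_j=j-|g_\sigma(\{a_1,\dots,a_j\})|$. By (4), its expectation is at most $j/(2t)$. The number of tuples with a bad value in this coordinate is $\sum_j(f_j-f_{j+1})\beta_j$, whose expectation is therefore at most $|Y|/(2t)$.

Summing over the coordinates, we find a seed for which at least half of the tuples have no bad coordinate. These tuples have distinct images. ∎

**The game.** Place the variables of $\psi$, according to their numbers, at distinct leaves of a complete $t$-ary tree of height $H=O(1+d/\log t)$. The game uses $t$ tokens, each carrying a value in $\{0,1\}^{3t}$.

1. For $i=1,\dots,t$, the environment names a clause and the controller names a literal of that clause. Token $i$ is placed on the leaf of the literal's variable. Its value is $1^{3t}$ for a positive literal and $0^{3t}$ for a negative one.
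2. The following is repeated $H$ times. For each token, the controller names values for the $t-1$ siblings of its node. The environment then names one seed $\sigma$. Each token moves to its parent. Its new value is $g_\sigma$ applied to its old value and the $t-1$ values named for it, in the order of the children.

The *outcome* is the tuple of final token values. No consistency between the controller's answers is required.

**Lemma 9.** *If $x\in L$, the controller has a strategy with at most $D^H$ possible outcomes. If $x\notin L$, every strategy has at least $G=(1+\delta)^t2^{-H}$ possible outcomes.*

*Proof.* If $x\in L$, label the leaves according to a satisfying assignment, and label unused leaves with $0^{3t}$. The seeds chosen so far extend this labeling up to the current level of the tree. The controller always names true literals and the labels of the siblings. All tokens end with the label of the root, which depends only on the $H$ seeds.

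If $x\notin L$, fix any strategy. At each step of the first phase, its answers to the possible clauses form a set of literals meeting all clauses. By (3), at least $((1+\delta)V)^t$ sequences of literals are possible. There are only $V^t$ sequences of variables. So at least $(1+\delta)^t$ plays have the same token positions and pairwise different tuples of values. Such a family contains at most $2^t$ plays.

In each play of the family, the controller now names sibling values. This gives pairwise different elements of $A^t$. By Lemma 8, some seed keeps at least half of them different after the tokens move. Continue these plays with that seed, and repeat the argument at each of the $H$ levels. ∎

*Proof of Theorem 7.* We express the repeated game by a Turing machine, require the controller to print its run, and then analyze the two cases.

*Step 1: The Turing machine.* Clauses and literals have names of $O(d)$ bits. Clause names are read modulo the number of clauses. Whether a literal belongs to a clause can be decided from $x$ and the two names in time $2^{O(d)}$. Hence it can be decided by an alternating machine in space $O(d)$, all of whose computation paths halt [6].

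Let $T$ be a deterministic one-tape machine that receives, in each step, one bit from the environment and then one from the controller. It has special *checkpoint* configurations $C(y,y')$, which contain only $x$ and two outcomes $y,y'$. Started on $x$, it moves to $C(0,0)$, where $0$ is the all-zero outcome.

From $C(y,y')$, the machine conducts one play of the game, reading each move bit by bit from the appropriate player. After a literal has been named, it runs the alternating machine. The controller resolves existential choices and the environment resolves universal ones. On rejection, $T$ enters an error state. If the play ends with outcome $y''$, then $T$ moves to $C(y',y'')$.

We arrange that a configuration with a checkpoint as successor has no other successor. Every error-free run from a checkpoint reaches another checkpoint. The machine uses $\ell=t^{O(1)}$ cells, where $\ell$ is a power of two and the two border cells stay blank. Each inner cell of a configuration is a function $\mathrm{rule}(\gamma_1,\gamma_2,\gamma_3,\beta)$ of three adjacent cells of the preceding configuration and the pair $\beta$ of received bits.

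*Step 2: The specification.* We first use larger alphabets of constant size. An input letter consists of an environment bit and a *flag*. The output is to be a sequence of *frames*. A frame starts with a separator $\#$ carrying a controller bit. It then lists $\ell$ cells, each as a symbol followed by its address of $a=\log\ell$ bits.

A word is *faithful* if its frames list an error-free run of $T$ on $x$. The step leading to a frame uses the environment bit and the controller bit at that frame's separator.

The NBA specification consists of the faithful words. An NBA of size $\ell^{O(1)}$ accepts the other words by guessing a violation. This can be an error in the format, the first frame or a border cell, an occurrence of the error state, or a cell that violates the local rule.

For LTL, we use the usual encoding with addresses (cf. [18]). All the conditions just listed, except the local rule, have formulas of size polynomial in $|x|+a$. Let $\mathit{mark}$ say that the current output is a cell symbol and the next input has its flag raised. Let $\mathit{one}$ denote the address bit $1$, and put

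$$\mathit{same}=\bigwedge_{j=1}^{a}\bigl(\mathsf X^j\mathit{one}\leftrightarrow\mathsf F(\mathit{mark}\wedge\mathsf X^j\mathit{one})\bigr),$$

$$\mathit{next}_\beta=\neg\#\ \mathsf U\ \bigl(\#\wedge\beta\wedge\mathsf X(\neg\#\ \mathsf U\ \mathit{mark})\bigr).$$

If $\mathit{mark}$ holds at exactly one position, we require for all $\gamma_1,\gamma_2,\gamma_3,\beta$ that

$$\mathsf G\Bigl(\gamma_1\wedge\mathsf X^{a+1}(\gamma_2\wedge\mathit{same})\wedge\mathsf X^{2a+2}\gamma_3\wedge\mathit{next}_\beta\ \to\ \mathsf F\bigl(\mathit{mark}\wedge\mathrm{rule}(\gamma_1,\gamma_2,\gamma_3,\beta)\bigr)\Bigr).$$

Faithful words satisfy the resulting formula. Conversely, a strategy that satisfies it on all inputs is faithful on all inputs without flags. Otherwise the environment could raise a single flag immediately after a wrong cell symbol.

Finally, we pass to single bits. Encode the output letters by words of a constant length $r\ge2$. A pair of letters $(i,o)$ becomes a block whose output track is

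$$1^{r+k}\,0\,\mathrm{code}(o)\,0^k.$$

The first two input bits of the block encode $i$, and the others are ignored. The specification requires this block format. The word $1^{r+k}$ occurs exactly at the starts of blocks, so the automaton and the formula can be translated with polynomial overhead.

A machine with delay at most $k$ reads $i$ before it writes $\mathrm{code}(o)$. It also finishes $\mathrm{code}(o)$ before it reads the next input letter. Thus the encoded letters are exchanged in strict alternation.

*Step 3: The case $x\in L$.* Use the strategy of Lemma 9, together with winning strategies in the tests of the alternating machine. At most $(D^H+1)^2$ checkpoints occur. By König's lemma, the interaction between two checkpoints is a finite decision tree. It can therefore be written as a loop-free program with one scratch variable that alternates input and output.

After a loop-free initial part, our program runs one infinite loop. The body branches on the stored number of the current checkpoint, executes the corresponding tree, and stores the number of the next checkpoint. This takes $O(H\log D)=O(d+\log t)$ variables. The same construction with an arbitrary strategy shows that the specification is realizable for every $x$.

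*Step 4: The case $x\notin L$.* Let $M$ be a correct machine of width $w$. Call a path from its initial state *plain* if all flags and ignored input bits on it are $0$. Along plain paths, $M$ prints an error-free run of $T$.

Suppose that a finite plain path ends in $s$, and that $C(y,y')$ is the last checkpoint whose frame it has begun to write. Give $s$ the *label* $y'$. This label depends only on $s$. To see this, run $M$ from $s$ on the input $000\dots$. Complete blocks and frames can be recognized in the output, and the first complete checkpoint frame has first component $y'$. States that are not reached by such a path remain unlabeled.

Let $Y$ be the nonempty set of states reached by plain paths immediately after the first bit of a checkpoint frame is written. Fix $s\in Y$ and such a path to it. No environment bit of the next play has been read yet.

The behavior of $M$ from $s$ defines a controller strategy for the game: the environment spells out its moves and otherwise supplies $0$. This strategy names only literals of the requested clauses, since otherwise the environment could force the error state.

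By Lemma 9, there are paths from $s$ to at least $G$ states of $Y$ with pairwise different labels. On each of these paths, every state except the last has the label of $s$.

We claim that $2w\ge G$. Suppose not. Call a $w$-constructible set $U$ a *refuge* if it contains a state $s\in Y$ whose label is carried by no exit of $U$. The set of all states is a refuge. Choose an inclusion-minimal refuge $U$, with witness $s$.

The paths from $s$ described above cannot leave $U$, since no state before their last one is an exit. So $U$ contains more than $2w$ states of $Y$ with different labels. Write $U=U_1\cup U_2$ with constructible proper subsets. One of these states has a label that does not occur in $\partial U_1\cup\partial U_2$. It makes $U_1$ or $U_2$ a refuge, a contradiction.

By Theorem 3,

$$\mathrm{var}(R)\ge\log(G/2)=t\log(1+\delta)-H-1.$$

This is at least $t/c-cd$ for a suitable constant $c$. ∎

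*Proof of the lower bounds in Theorems 1 and 2.* We may take $c$ to be an integer. We map $x$ to the specification of Theorem 7 and the number $n=c(d+\lceil\log t\rceil)$. The finitely many short words are handled separately.

For $L\in\mathrm{NEXPTIME}$, take $d=N^a$ for a suitable constant $a$. Take $t=d^b$, where $b$ exceeds the degree of a polynomial bounding $f$. Then $n=O(d)$, and $t/c-cd>f(n)$ for large $N$. The NBA is constructed in polynomial time.

For $L\in\mathrm{2NEXPTIME}$, take $d=2^{N^a}$ and again $t=d^b$. The same inequality holds, and the LTL formula and the binary number $n$ are constructed in polynomial time.

For Theorem 2, let $L\in\mathrm{NTIME}(2^{aN})$ and let $\eta>0$ be rational. Take $d=aN$ and $t=d+2^{\lceil\eta N\rceil}$. Then $n=O(N)$, so $f(n)=2^{o(N)}<t/c-cd$ for large $N$. An exponential-time algorithm for $\mathrm{Est}_f$ therefore decides $L$ in time $2^{t^{O(1)}}=2^{2^{O(\eta N)}}$. The constant in the exponent does not depend on $\eta$, which can be arbitrarily small. ∎

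## 6 Conclusion

For a fixed delay bound, the number of variables required by a realizable specification is, up to one, the rounded-up logarithm of the least exit width of an implementation. Allowing $O(\log m)$ further variables yields a program with exponentially many distinct subprograms and a certificate of exponential size. Every accuracy from a factor $1+\varepsilon$ to an arbitrary polynomial leads to the same complexity of estimation: NEXPTIME-complete for NBAs and 2NEXPTIME-complete for LTL.

The additional variables in Theorem 4 come from the depth of the recursion in Lemma 6. We do not know whether a constant number of additional variables suffices for a program with exponentially many distinct subprograms.
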